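# On the Complexity of Solving Markov Decision Problems with Exogenous Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In many Markov decision problems (MDPs), the agent controls a small system that is driven by an enormous process it cannot influence. Multistage stochastic linear and convex programs have the same form. General methods for such problems take time exponential in the number of stages or in the inverse accuracy. We determine the worst-case complexity, up to logarithmic factors in the exponent, when the driving process is arbitrary and is given by a simulator. If there are $n$ decision variables along a single scenario, a form of policy iteration produces $\epsilon$-optimal decisions in time $\exp(O(\sqrt n\log^2(n/\epsilon)))$, whatever the number of stages or states. Every algorithm needs time $\exp(\Omega(\sqrt n/\log n))$, even on MDPs with two actions. For convex programs with $H$ stages and inverse-polynomial accuracy, the exponent is $\min\{H,\sqrt n\}$ up to logarithmic factors.

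## 1 INTRODUCTION

A state variable is *exogenous* if its evolution does not depend on the agent's actions. Prices, demand and weather are usually modeled this way, while holdings, inventory and reservoir levels are *controllable*. The exogenous state may have many components, or it may be the whole history of a process that is not Markovian. The number of states is then far too large to enumerate, although the problem would be a small linear or convex program if the future were known.

Littman, Dean, and Kaelbling (1995) observed that polynomial bounds in the number of states are of little help for structured state spaces. They asked what could be gained from a known initial state, from Monte Carlo estimation, and from the theory of randomized approximation schemes. Their motivating example was investment planning.

This paper answers that question for problems with exogenous uncertainty. The relevant size is the number $n$ of variables in the problem with a known future, and uncertainty raises the running time to an exponential in $\sqrt n$. Consider trading a fixed number of assets over $H$ periods, with bounded positions, convex transaction costs, a bounded increasing concave utility, and arbitrarily dependent returns. Scenario trees take time exponential in $H$. Our algorithm takes time exponential in roughly $\sqrt H$.

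The algorithm combines policy iteration with an annealing schedule from the theory of volume approximation. A family of two-action MDPs shows that the square root cannot be improved. We first define the problems.

## 2 DECISION PROBLEMS WITH EXOGENOUS UNCERTAINTY

An *exogenous process* is a sequence $\xi=(\xi_1,\dots,\xi_{H+1})$ of random variables with finite ranges and an arbitrary joint distribution. A realization is a *scenario*. A *simulator* takes a prefix $\xi_{\le t}$, possibly empty, and returns an independent sample of $\xi_{t+1}$ from its conditional distribution. None of our bounds depends on the sizes of the ranges.

An *exogenous MDP* has $s$ controllable states, $M$ actions, $H$ stages, and a known initial controllable state. At stage $t$, the agent knows $\xi_{\le t}$ and its controllable state $i$, and chooses an action $a$. Then $\xi_{t+1}$ is drawn. The agent pays $c_t(i,a)\in[0,1]$ and moves to state $j$ with probability $p_t(j\mid i,a)$. The tables $c_t$ and $p_t$ are arbitrary functions of $\xi_{\le t+1}$, which the algorithm can evaluate. The criterion is expected total cost. We call $n=sMH$ the *controllable size*.

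A *multistage convex program* has a vector of decisions $y_t\in[0,1]^{d_t}$ at each stage, chosen with knowledge of $\xi_{\le t}$. Here $d_t\ge1$, and there are $n=\sum_t d_t$ variables in all. The cost is a function $F(\xi,y)\in[0,1]$, which the algorithm can evaluate and which is convex in $y\in[0,1]^n$ for every scenario. We assume neither smoothness nor additivity over stages.

In both cases, OPT denotes the optimal expected cost. An algorithm *solves* a problem to accuracy $\epsilon$ if it makes decisions online, as the scenario unfolds, with expected cost at most $\mathrm{OPT}+\epsilon$. It *estimates* the problem to accuracy $\epsilon$ if it returns a number within $\epsilon$ of OPT with probability at least $2/3$. Averaging polynomially many simulated runs of a solver gives an estimator.

We take $\epsilon\le1/2$ throughout. Simulator calls, evaluations, random draws, and real operations (including $\exp$ and $\ln$) each count as one step.

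## 3 GENERAL COMPLEXITY RESULTS

For general MDPs, sparse sampling removes the dependence on the number of states at a price exponential in the horizon, and such a price is necessary (Kearns et al., 2002). Multilevel methods are polynomial in $1/\epsilon$, with a degree that grows with the effective horizon (Beck et al., 2025). Exogenous MDPs invite methods based on hindsight optimization, but these are biased in general (Sinclair et al., 2023).

For multistage convex programs, sampled scenario trees have polynomial size when $H$ is fixed and grow exponentially with $H$ (Swamy and Shmoys, 2005; Shapiro, 2006). Shapiro and Nemirovski (2005) argued from such estimates that these problems are generically intractable. Better dependence on $H$ is available when the stages are independent (Lan, 2022).

The closest work allows arbitrary dependence and evaluates an iterative method recursively, only at the histories where it is needed. Goldberg and Chen (2018) do this for optimal stopping, Cetin et al. (2025) for packing programs, and Zhang and Jaillet (2025) for convex programs. The running time is exponential in the number of iterations, which is polynomial in $1/\epsilon$. We know of no earlier bound for general convex programs that is subexponential in $n$ at inverse-polynomial accuracy.

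**Theorem 1.** *Every multistage convex program with $n$ variables can be solved to accuracy $\epsilon$ in time $\exp(O(\sqrt n\log^2(n/\epsilon)))$.*

**Theorem 2.** *The same bound holds for exogenous MDPs of controllable size $n=sMH$.*

The time is therefore subexponential in the horizon whenever $sM\le H^{1-c}$ for a constant $c>0$ and $1/\epsilon$ is polynomial in $H$. For discount rate $\gamma$, truncating the horizon gives an exponent of $\sqrt{sM/(1-\gamma)}$ times logarithmic factors.

**Theorem 3.** *Let $h\ge8$ be an integer, $r=\lceil\log_2 8h\rceil$, and $k=\lfloor h/r\rfloor$. There are two distributions over exogenous MDPs with $s<16h$, $M=2$, and $H\le h$ such that:*

1. *$\mathrm{OPT}=0$ under the first and $\mathrm{OPT}\ge3/4$ under the second.*
2. *Any algorithm that evaluates costs on fewer than $2^k$ scenarios has the same output distribution under both.*

These MDPs have controllable size less than $32h^2$. Theorem 2 is thus optimal up to logarithmic factors in the exponent, already at accuracy $1/3$. For convex programs we also obtain the dependence on the number of stages.

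**Corollary 4.** *Consider multistage convex programs with at most $n$ variables and at most $H$ stages, and let $\mu=\min\{H,\sqrt n\}$ exceed a suitable constant. The worst-case time needed to estimate them to accuracy $n^{-3}$ lies between*

$$\exp(\Omega(\mu/\log\mu))\quad\text{and}\quad\exp(O(\mu\log^2 n)).$$

*The lower bound holds for piecewise-linear costs.*

## 4 ALGORITHMS AND ANALYSIS

We first reduce MDPs to convex programs. We then analyze scenario trees and policy iteration, and finish with the hard examples.

### 4.1 LINEAR PROGRAMMING

We use the flow formulation of an MDP (D'Epenoux, 1963), applied to the controllable states only. At stage $t$ there is a variable $x_t(i,a)\in[0,1]$ for each state and action, so there are $n=sMH$ variables. Let $z_1$ be the indicator of the initial state, and let

$$z_{t+1}(j)=\sum_{i,a}x_t(i,a)\,p_t(j\mid i,a)$$

be the flow into state $j$. Conservation of flow is enforced by a penalty:

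$$G(\xi,x)=\sum_{t=1}^H\big(\langle c_t,x_t\rangle+H\nu_t\big),\qquad \nu_t=\sum_i\Big|z_t(i)-\sum_a x_t(i,a)\Big|.$$

This function is convex and piecewise linear in $x$, with values in $[0,4nH]$.

Given an MDP policy, let $x_t(i,a)$ be the probability of the pair $(i,a)$ at stage $t$, conditional on the scenario. It depends only on $\xi_{\le t}$. All penalties vanish, and $\mathbb E\,G$ is the cost of the policy.

Conversely, take any policy for the convex program. Fix its internal randomness, so that $x_t$ is a function of $\xi_{\le t}$. In state $i$ of the MDP, choose $a$ with probability proportional to $x_t(i,a)$, or arbitrarily if these numbers are all zero. Let $v_t(i)\in[0,H]$ be the resulting cost-to-go given $\xi_{\le t}$, with $v_{H+1}=0$. Multiply the policy-evaluation equation for $v_t(i)$ by $\sum_a x_t(i,a)$ and sum over $i$. This gives

$$\mathbb E\langle z_t,v_t\rangle\le\mathbb E\big[H\nu_t+\langle c_t,x_t\rangle+\langle z_{t+1},v_{t+1}\rangle\big].$$

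Summing over $t$ shows that the MDP policy costs at most $\mathbb E\,G$.

The two problems therefore have the same optimal cost, and solutions transfer online. Theorem 2 follows by applying Theorem 1 to $F=G/(4nH)$ with accuracy $\epsilon/(4nH)$.

### 4.2 SCENARIO TREES

Both of our upper bounds begin with the same preparation. Replace $F(\xi,y)$ by

$$F\big(\xi,(1-\epsilon)y+(\epsilon/2)\mathbf 1\big).$$

By convexity, this raises OPT by at most $\epsilon$. Every policy for the new problem gives a policy of equal cost for the old one. A convex function from $[0,1]$ to $[0,1]$ has slopes of magnitude at most $2/\epsilon$ on $[\epsilon/2,1-\epsilon/2]$. We may therefore assume that $F$ is $(2/\epsilon)$-Lipschitz in each coordinate.

Set

$$B=100(n/\epsilon)^2,\qquad m=\lceil256Bn/\epsilon\rceil.$$

Divide $[0,1]$ into $m$ equal intervals and let $Y$ be the set of their midpoints. Rounding all coordinates to $Y$ changes $F$ by at most

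$$\rho=\frac{n}{\epsilon m}\le\frac1{256B}.\tag{1}$$

For few stages, the standard method suffices (Shapiro, 2006), and we recall the argument. Sample a tree of depth $H+1$ with $W$ independent children at each node. Solve the convex program on this tree to accuracy $\epsilon$ by the ellipsoid method. This takes polynomially many function evaluations and steps in the size of the tree, $n$, and $1/\epsilon$ (Grötschel et al., 1988).

At each node, measure the error of the sampled cost-to-go uniformly over earlier decisions. It is at most the average error at the children, plus the uniform error in averaging the children's true cost-to-go functions. Those functions take values in $[0,1]$ and inherit the Lipschitz bound. Hoeffding's bound, applied to at most $m^n$ grid points, shows that the second term has expectation at most

$$\sqrt{\ln(2m^n)/(2W)}+2\rho.$$

These terms add over the $H+1$ levels. With $W$ polynomial in $n/\epsilon$, Markov's inequality gives an estimate of accuracy $O(\epsilon)$ in time

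$$(n/\epsilon)^{O(H)}.\tag{2}$$

### 4.3 POLICY ITERATION

We now prove Theorem 1. Insert constant observations so that each of the $n$ variables has a stage of its own, and restrict decisions to $Y$. A *history* with $t$ decisions is $h=(\xi_1,y_1,\dots,y_t,\xi_{t+1})$. It is *complete* if $t=n$.

A *policy* is a procedure that takes an incomplete history and returns a distribution $p$ on $Y$, from which the next decision is drawn. The procedure may use fresh random bits to compute $p$. We charge it the entropy penalty

$$K(p)=\sum_{y\in Y}p(y)\ln\big(m\,p(y)\big)\in[0,\ln m].$$

For an *inverse temperature* $0<\beta\le B$, the *regularized cost* of a run is $\beta F$ plus the penalties of its remaining decisions. This lies in $[0,R]$, where $R=B+n\ln m$.

Let $J^\pi_\beta(h)$ be the expected regularized cost of policy $\pi$ from $h$. Let $Q^\pi_\beta(h,y)=\mathbb E\,J^\pi_\beta(h,y,\xi')$, where $\xi'$ is the next observation. Write $J_\beta$ and $Q_\beta$ for the optimal versions of these functions, and define

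$$\mathrm{gap}_\beta(\pi)=\max_h\big(J^\pi_\beta(h)-J_\beta(h)\big).$$

For $q\in\mathbb R^Y$, let $\sigma[q]$ be the distribution proportional to $e^{-q(y)}$. For every distribution $p$,

$$\langle p,q\rangle+K(p)=-\ln\Big(\frac1m\sum_ye^{-q(y)}\Big)+\mathrm{KL}(p\,\|\,\sigma[q]),\tag{3}$$

where KL is relative entropy. Thus $\sigma[q]$ minimizes the left side. The optimality equations are

$$J_\beta(h)=-\ln\Big(\frac1m\sum_ye^{-Q_\beta(h,y)}\Big),\tag{4}$$

with $J_\beta=\beta F$ at complete histories. Applying Equation 3 along a run of $\pi$ from $h$ gives

$$J^\pi_\beta(h)-J_\beta(h)=\mathbb E\sum_t\mathrm{KL}\big(p_t\,\|\,\sigma[Q_\beta(h_t,\cdot)]\big).\tag{5}$$

The algorithm defines a sequence of policies, each of which calls its predecessor.

1. Set $\theta=1/(6\sqrt n)$ and $W=m\lceil40nR^2\rceil^2$. Let $\beta_i=(1+\theta)^i/16$, and let $T$ be the largest index with $\beta_T\le B$.
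2. Let $\pi_0$ always return the uniform distribution.
3. For $1\le i\le T$, let $\pi_i$ do the following when called at history $h$.

   (a) For each $y\in Y$, simulate $W$ independent runs that make decision $y$ and then follow $\pi_{i-1}$.

   (b) Let $\widehat Q(y)$ be their average regularized cost at $\beta_i$, counting penalties for the decisions after $y$.

   (c) Return $\sigma[\widehat Q]$.
4. Make the actual decisions with $\pi_T$.

Nested simulation of this kind is an established heuristic (Yan et al., 2004). The schedule with ratio $1+\Theta(1/\sqrt n)$ comes from annealing algorithms for volume and for deterministic convex optimization (Lovász and Vempala, 2006; Kalai and Vempala, 2006). We must show that one improvement step per temperature is enough, at all histories simultaneously. The analysis has four steps.

**1. Show that exact policy improvement squares the gap.**

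Policy iteration is a form of Newton's method (Puterman and Brumelle, 1979). Its entropy-regularized form is known to converge quadratically in a neighborhood that depends on the horizon (Cen et al., 2022). We need a neighborhood of constant size.

**Lemma 5.** *Let $\pi^+(h)=\sigma[Q^\pi_\beta(h,\cdot)]$. If $\mathrm{gap}_\beta(\pi)\le\Delta\le1$, then $\mathrm{gap}_\beta(\pi^+)\le\Delta^2$.*

*Proof.* We omit $\beta$. Let $D=J^\pi-J$, which takes values in $[0,\Delta]$. Fix an incomplete history $h$, and put

$$p=\pi^+(h),\qquad p^*=\sigma[Q(h,\cdot)],\qquad u(y)=\mathbb E\,D(h,y,\xi'),\qquad \bar u=\langle p,u\rangle.$$

Thus $u=Q^\pi(h,\cdot)-Q(h,\cdot)$. Equation 3 gives

$$J^\pi(h)\ge\langle p,Q^\pi(h,\cdot)\rangle+K(p),\qquad J(h)\le\langle p,Q(h,\cdot)\rangle+K(p).$$

Subtracting, we get $D(h)\ge\bar u$.

The distribution $p^*$ is proportional to $p\,e^{u}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

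$$\mathrm{KL}(p\,\|\,p^*)=\ln\big\langle p,e^{u-\bar u}\big\rangle\le\mathrm{Var}_p(u).$$

Now let $\Phi=(\Delta-D)^2$, and let $h'$ be the next history under $\pi^+$. Jensen's inequality and $\bar u\le D(h)\le\Delta$ give

$$\mathbb E\,\Phi(h')\ge\big\langle p,(\Delta-u)^2\big\rangle=(\Delta-\bar u)^2+\mathrm{Var}_p(u)\ge\Phi(h)+\mathrm{KL}(p\,\|\,p^*).$$

Sum this along a run of $\pi^+$ from any history. Since $0\le\Phi\le\Delta^2$, the right side of Equation 5 is at most $\Delta^2$. ∎

**2. Show that one cooling step has a bounded effect on the gap.**

This step is where convexity and exogeneity are essential. It extends to multistage problems the fact, used by Lovász and Vempala (2006), that $\beta^n\int e^{-\beta F}$ is log-concave in $\beta$.

We use Prékopa's (1973) theorem: if $g(v,w)$ is jointly convex, with the value $+\infty$ allowed, then $-\ln\int e^{-g(v,w)}\,dw$ is convex in $v$.

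**Lemma 6.** *If $(1+\theta)\beta\le B$, then every policy $\pi$ satisfies*

$$\mathrm{gap}_{(1+\theta)\beta}(\pi)\le2\,\mathrm{gap}_\beta(\pi)+1/16.$$

*Proof.* Define $\bar J_\beta$ for continuous decisions by replacing the average in Equation 4 with an integral over $[0,1]$. For a fixed prefix $\xi_{\le t+1}$, let

$$g_t(\beta,w)=\bar J_\beta(\xi_{\le t+1};\,w/\beta)-(n-t)\ln\beta.$$

Here $w/\beta$ is the vector of the first $t$ decisions, and the domain is the convex cone $\{\beta>0,\ w\in[0,\beta]^t\}$.

We claim that $g_t$ is jointly convex. For $t=n$, it is $\beta F(\xi,w/\beta)$, the perspective of a convex function. For the inductive step, substitute $w_t=\beta y_t$ in the integral. The Jacobian accounts for one term $\ln\beta$, and we obtain

$$g_{t-1}(\beta,w)=-\ln\int_0^\beta\exp\Big(-\mathbb E\big[g_t(\beta,w,w_t)\mid\xi_{\le t}\big]\Big)\,dw_t.$$

The distribution of $\xi_{t+1}$ does not depend on the decisions, so the expectation is a fixed average of convex functions. Prékopa's theorem proves the claim.

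Restrict $g_t$ to the ray $w=\beta y$. For every history $h$ with $t$ decisions, we find that $\bar J_\beta(h)-(n-t)\ln\beta$ is convex in $\beta$. Writing $\beta_\pm=(1\pm\theta)\beta$, we have

$$2\bar J_\beta(h)-\bar J_{\beta_+}(h)-\bar J_{\beta_-}(h)\le-n\ln(1-\theta^2)\le1/35.$$

The grid recursion is the continuous recursion applied to $F$ with its arguments rounded. Neither expectation nor the map $q\mapsto-\ln\int_0^1e^{-q}$ increases uniform distance. By Equation 1, $J$ and $\bar J$ therefore differ by at most $1/256$ at grid histories, for each of the three temperatures. Hence

$$2J_\beta(h)-J_{\beta_+}(h)-J_{\beta_-}(h)\le1/35+1/64<1/16.$$

For a fixed policy, $J^\pi_\beta(h)$ is affine in $\beta$. The difference $D_\beta=J^\pi_\beta(h)-J_\beta(h)$ thus satisfies

$$D_{\beta_+}+D_{\beta_-}-2D_\beta\le1/16.$$

The lemma follows because $D_{\beta_-}\ge0$. ∎

**3. Bound the effect of sampling.**

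**Lemma 7.** *Let $\widehat\pi$ be obtained from $\pi$ by Steps 3(a)–(c) of the algorithm at inverse temperature $\beta$. Then $J^{\widehat\pi}_\beta\le J^{\pi^+}_\beta+1/40$ at every history.*

*Proof.* Again omit $\beta$. At a given history, write $p=\sigma[Q^\pi]$ and $\widehat p=\sigma[\widehat Q]$. By telescoping, $J^{\widehat\pi}-J^{\pi^+}$ is the expected sum, along a run of $\widehat\pi$, of at most $n$ terms

$$\langle\widehat p-p,Q^{\pi^+}\rangle+K(\widehat p)-K(p).$$

Equation 3 gives $K(\widehat p)-K(p)\le-\langle\widehat p-p,\widehat Q\rangle$. Both $Q^{\pi^+}$ and $\widehat Q$ have entries in $[0,R]$, so each term is at most $R\|\widehat p-p\|_1$.

The derivative of $\sigma[q]$ in direction $v$ has $\ell_1$ norm equal to the mean absolute deviation of $v$ under $\sigma[q]$. This is at most $\|v\|_\infty$, so

$$\|\widehat p-p\|_1\le\|\widehat Q-Q^\pi\|_\infty.$$

Each of the $m$ entries of $\widehat Q$ is unbiased and has variance at most $R^2/W$. Therefore $\mathbb E\|\widehat Q-Q^\pi\|_\infty\le R\sqrt{m/W}$. The expected sum is at most $nR^2\sqrt{m/W}\le1/40$. ∎

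**4. Combine the bounds.**

We claim that $\mathrm{gap}_{\beta_i}(\pi_i)\le1/16$ for all $i\le T$. For $i=0$ the penalties vanish, so $0\le J_{\beta_0}\le J^{\pi_0}_{\beta_0}\le1/16$. If the claim holds for $i-1$, Lemma 6 gives $\mathrm{gap}_{\beta_i}(\pi_{i-1})\le3/16$. Lemmas 5 and 7 then give

$$\mathrm{gap}_{\beta_i}(\pi_i)\le(3/16)^2+1/40<1/16.$$

In particular, sampling errors do not accumulate through the levels of recursion, and one sample size serves for all of them.

Rounding the decisions of any policy to $Y$ adds at most $\rho$ to its cost and incurs penalties of at most $n\ln m$. Since penalties are nonnegative, the expected value of $F$ under $\pi_T$ exceeds the optimum of the prepared problem by at most

$$\rho+\frac{n\ln m+1/16}{\beta_T}\le2\epsilon.$$

Here we used $\beta_T\ge B/2$ and $\ln m\le11n/\epsilon$. The preparation cost a further $\epsilon$, so running the algorithm with $\epsilon/3$ gives the required accuracy.

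One call to $\pi_i$ makes at most $mWn$ calls to $\pi_{i-1}$ and does polynomially much other work. The number $mWn$ is polynomial in $n/\epsilon$, and $T=O(\sqrt n\log(n/\epsilon))$. The $n$ calls to $\pi_T$ therefore take time $\exp(O(\sqrt n\log^2(n/\epsilon)))$. This proves Theorem 1.

### 4.4 A FAMILY OF HARD PROBLEMS

We next prove Theorem 3. The construction borrows a principle from the sum-check protocol (Lund et al., 1992): a false claim, updated by a random challenge, is likely to remain false. The controllable state plays the part of the claim. Hidden bits mask the true claim in such a way that uncovering it requires branching every $r$ stages.

There are $s=2^r$ controllable states, identified with the vectors of $\mathbb F_2^r$. The initial state is $0$. The $H=kr$ stages are divided into $k$ *blocks* of length $r$.

The observation $\xi_1$ is constant. The observation following the action at stage $t$ is a vector $\alpha_t$, uniform outside the span of the earlier vectors of its block. There are always at least $s/2$ choices, and the vectors of each block form a basis. Action $a\in\{0,1\}$ moves the agent from state $i$ to $i+a\alpha_t$.

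The exogenous prefixes form a tree whose leaves are the scenarios. Give each internal node $v$ an independent uniform bit $b(v)$. Choose a label $\lambda(\mathrm{root})\in\mathbb F_2^r$, and label the other nodes by

$$\lambda(v,\alpha)=\lambda(v)+b(v)\,\alpha.$$

The only cost is paid at the last stage. It is $0$ if the agent's final state equals the label of the leaf reached, and $1$ otherwise. Each choice of bits and root label defines one MDP. The root label is $0$ in the first distribution and a fixed nonzero vector in the second.

*The optimal costs differ.* If the root label is $0$, choosing action $b(v)$ at each node $v$ keeps the state equal to the label. Hence $\mathrm{OPT}=0$.

Otherwise, consider the difference $\delta$ between the state and the current label, which is initially nonzero. A stage changes it to $\delta+(a+b(v))\alpha_t$. The action precedes $\alpha_t$, and a nonzero difference can vanish only if $\alpha_t=\delta$. This has conditional probability at most $2/s$. Every policy therefore ends with zero difference with probability at most $2H/s\le1/4$, so $\mathrm{OPT}\ge3/4$.

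*Few scenarios reveal nothing.* Fix a set $L$ of fewer than $2^k$ leaves. Let $v$ be a node with exactly $j$ blocks remaining and fewer than $2^j$ leaves of $L$ in its subtree. We claim that adding any vector $\delta$ to the label of $v$ can be offset, at all these leaves, by flipping a set of bits in the subtree. The set depends only on $v$, $L$, and $\delta$.

For $j=0$, the node is a leaf outside $L$ and there is nothing to prove. For $j\ge1$, consider the descendants of $v$ one block below it. At most one of them has $2^{j-1}$ or more leaves of $L$ in its subtree.

If there is such a descendant, the $r$ vectors on the path to it form a basis. Some subset of them sums to $\delta$, and flipping the corresponding bits restores that descendant's label. Each remaining descendant has its label shifted by a vector that does not depend on the values of the bits. By induction, these shifts can be offset within the descendants' disjoint subtrees. This proves the claim.

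Flipping a fixed set of bits preserves their distribution. Applying the claim at the root shows that the joint distribution of the labels on $L$ does not depend on the root label.

Finally, consider an adaptive algorithm. We may give it the exogenous distribution and the transition tables, since they are the same for all instances. Fix its random bits. The probability of any transcript is then the probability that certain leaves, fewer than $2^k$ in number, carry certain labels. This probability is the same under both distributions, which proves Theorem 3.

The bound applies to acting as well as to estimating. Add a first stage whose two actions lead to the two possible root labels. An algorithm that examines fewer than $2^k$ scenarios picks the wrong action half the time, and its expected excess cost is at least $3/8$.

To prove Corollary 4, take $h=\min\{H,\lfloor\sqrt{n/32}\rfloor\}$ and apply the reduction of Section 4.1. The resulting piecewise-linear programs have at most $n$ variables and $H$ stages. Their optimal costs differ by at least $3/(16n^2)$, which exceeds $2n^{-3}$ for large $n$. Each evaluation of $F$ examines one scenario, so Theorem 3 gives the lower bound. Equation 2 and Theorem 1 give the upper bound.

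## 5 ALTERNATIVE METHODS OF ANALYSIS

The algorithm of Section 4.3 can be viewed as a path-following method, with one Newton step after each change of temperature. Abernethy and Hazan (2016) develop the correspondence between annealing and interior-point methods for deterministic problems. The usual interior-point analysis, applied to the full scenario tree, bounds the number of iterations by the square root of the size of that tree. Lemmas 5 and 6 replace this size by the number of variables on one branch.

Neither assumption of Theorem 1 can be dropped. Without convexity, a cost that is low only near one hidden vertex of the cube requires $2^{\Omega(n)}$ evaluations. Without exogeneity, the observations could record the decisions, and the same example could be written with a cost that depends on $\xi$ alone. Lemmas 5 and 7, however, hold for arbitrary finite-horizon MDPs. Any other class that satisfies an analogue of Lemma 6 inherits a corresponding algorithm.

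Our results have several limits. Constraints enter through penalties, so they are covered at no loss only when polynomially bounded penalties suffice, as they do for MDPs. The MDP bounds are tight in the controllable size, but do not determine the dependence on $s$, $M$, and $H$ separately. The lower bound concerns algorithms that access costs by evaluation, and a particular explicit model may be easier. Finally, the sample sizes in our proof are much too large for practical use.

## 6 SUMMARY AND CONCLUSIONS

We have studied decision problems in which a system with $n$ decision variables is driven by an arbitrary exogenous process. Annealed policy iteration, carried out by nested simulation from the current history, solves them in time exponential in $\sqrt n$, up to logarithmic factors in the exponent. The number of exogenous states plays no role. Two-action MDPs show that no algorithm in the simulator model does substantially better.

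For multistage convex programs, the results locate the point at which additional stages stop increasing the worst-case exponent. Up to about $\sqrt n$ stages, the exponential growth of scenario trees reflects the difficulty of the problem itself. Beyond that point, policy iteration avoids it.
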